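\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist{nosep,leftmargin=1.4em}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Separating the Work of Simplex Warm Starts\\with One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A warm start for the simplex method is usually judged by how much of an optimal basis it contains and by how many pivots it leaves. Parker, Ripsman, Springer and Ghobadi proved that two starts can agree in both respects and still differ in linear-algebra work by a factor of order $\sqrt M$, on a linear program (LP) with $M-1$ rows. We give a shorter, self-contained proof of their full theorem, with the same constants. It rests on two facts: every tableau row is a telescoping sum of consecutive constraints, and each of the three pivot paths in the theorem is a repetition of one move, whose work is given by one formula. The proof needs no dual multipliers and no back-substitution. The same formula shows that no right-hand side in the theorem's range gives an asymptotically larger ratio between the two warm starts.
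\end{abstract}

\section{Introduction}

The running time of the simplex method depends on the basis from which it starts. Solvers construct this basis heuristically \citep{bixby1992}, and it can also be predicted by a trained model \citep{fan2023}. Two measures of its quality are easy to record: the overlap, which is the fraction of an optimal basis already in place, and the number of pivots that remain. Neither accounts for the density of the vectors that the pivots compute.

\citet{parker2026} showed that this omission can be arbitrarily large. On a flow problem along a path, they exhibit two starts with the same overlap and the same number of pivots, one of which generates far more nonzeros than the other, and more even than a cold start. Their proof works through the revised simplex method one operation at a time. It factors the basis, back-substitutes for the primal values, solves for the dual multipliers, derives three kinds of reduced cost, and describes the inverse block by block. It then follows and counts the three paths in turn.

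Most of these computations can be avoided. The tableau of this LP can be written down in one line, and everything the theorem needs about a single pivot can be read from that line. The three starts, moreover, belong to one two-parameter family, to which the pivot rule keeps returning. We state the results in \S\ref{sec:result} and give the whole proof of the theorem in Appendix~\ref{app:proof}.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Proof.} One identity replaces the primal, dual and inverse computations (Appendix~\ref{app:tableau}), and one argument traces and counts all three paths (Appendix~\ref{app:sweep}).
\item \textbf{Instance.} The right-hand side has only to satisfy two order conditions. We give a choice for which both are immediate, and the proof covers the original choice too (Appendix~\ref{app:counts}).
\item \textbf{Tightness.} For the two warm starts, the ratio in the theorem is the largest possible over the allowed right-hand sides, including its leading constant (Proposition~\ref{prop:tight}).
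\end{itemize}

\section{Related work}

\textbf{The original separation.} Theorem~\ref{thm:main} and Corollary~\ref{cor:proxy} are due to \citet{parker2026}, whose Appendix~A is the only earlier proof we know. We keep their LP, their starts and their pivot paths. We also borrow two of their ideas: placing slightly larger ``seed'' entries at spacing $\sqrt M$ in the right-hand side, and observing that a merged piece of the path outscores every singleton and so sets off a cascade. The bidiagonal form of the bases and an equivalent of the count~(\ref{eq:pivot}) appear there as well. We assume none of their results.

\textbf{Steepest edge and network bases.} The pivot rule is the dual steepest-edge rule of \citet{forrest1992}, and the practical importance of sparse solve vectors was established by \citet{hall2005}. In a network LP, a tableau row is the sum of the conservation equations on one side of a tree arc, and every basis can be ordered triangularly \citep{ahuja1993}. Our identity~(\ref{eq:row}) is the first of these textbook facts in the case of a path, and we verify it directly.

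\textbf{Guarantees from predictions.} For matching and related problems, running time can be bounded through the error of a predicted solution \citep{dinitz2021,sakaue2022}. Theorem~\ref{thm:main} concerns a different measure of error, the number of wrong basic columns, and shows how loosely it controls the work of the simplex method.

\section{The spacing of the missing arcs drives the work}
\label{sec:result}

We consider the chain LP, a minimum-cost-flow problem on a path with return arcs:
\begin{equation}
\label{eq:lp}
\min \sum_{i=1}^{M} u_i \quad\text{subject to}\quad u_j-u_{j+1}-v_j=b_j \quad (1\le j<M),\qquad u,v\ge0 .
\end{equation}
A set $G\subseteq\{1,\dots,M-1\}$ of \emph{gaps}, or missing chain arcs, specifies a start. Its $j$th basic variable is $v_j$ if $j\in G$ and $u_j$ otherwise, and $u_M$ is nonbasic. The overlap of a basis $B$ with an optimal basis $B^\star$ is $|B\cap B^\star|/(M-1)$.

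Write $\rho_p=B^{-\top}e_p$. Among the rows $p$ whose basic variable has a negative value $-\delta_p$, exact dual steepest edge (DSE) selects one with the largest \emph{score} $\delta_p^2/\|\rho_p\|_2^2$, and the dual ratio test selects the entering column $a$. The \emph{work} of the pivot is the number of nonzeros in the three vectors $\rho_p$, $\alpha=B^{-1}a$ and $\tau=B^{-1}\rho_p$. The work $K$ of a start is the sum over its pivots.

\subsection{The separation}

\begin{theorem}[Same overlap, same pivot count, different work; \citealp{parker2026}]
\label{thm:main}
Let $t\ge4$ be even, $M=t^4$ and $r=t^3$. For the rational vector $b\in[0.97,1.03]^{M-1}$ defined in~(\ref{eq:rhs}), the LP~(\ref{eq:lp}) has exactly one optimal basis $B^\star$, and this basis is nondegenerate. The following starts are dual feasible and have these counts under exact DSE:
\begin{center}\small
\begin{tabular}{llccc}\toprule
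Start & Gaps & Overlap & Pivots & Work $K$\\ \midrule
Cold & $1,2,\dots,M-1$ & $0$ & $M-1$ & $\tfrac32t^6+O(t^4)$\\
Warm A & $M-r,\,M-r+1,\dots,M-1$ & $1-r/(M-1)$ & $r$ & $2t^5+O(t^4)$\\
Warm B & $M-2r,\,M-2r+2,\dots,M-2$ & $1-r/(M-1)$ & $r$ & $t^7+O(t^6)$\\ \bottomrule
\end{tabular}
\end{center}
None of the three paths meets a tie for the leaving or the entering variable. All bases have factorizations without fill, and after any given number of pivots the two warm bases have the same number of nonzeros. In particular, $K_B/K_A\sim t^2/2=\Theta(\sqrt M)$ and $K_B/K_{\mathrm{cold}}=\Theta(M^{1/4})$.
\end{theorem}

\begin{corollary}[Better by both measures, worse in work; \citealp{parker2026}]
\label{cor:proxy}
Delete the first gap of warm B, leaving $r-1$. The resulting start has larger overlap than warm A and needs one pivot less, yet its work is $\sim(t^2/2)K_A$.
\end{corollary}

The reason is as follows. Each pivot closes one gap. When the gaps are evenly spaced and DSE closes the $n$th of them, it must go on to close all those to the left; we call these $n$ pivots a \emph{sweep}. If the first gap is at $h$ and the spacing is $d$, the sweep costs about $h+dn^2$, where $h$ is paid only once, by the pivot that reaches the correct prefix of the path. Both warm starts have $h\approx M$. Warm B sweeps with $n=1$ and so pays about $M$ per pivot. Warm A sweeps with $n=\sqrt M$ and pays about $2\sqrt M$ per pivot.

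\subsection{No right-hand side in the range separates the starts further}

The length $n=\sqrt M$ minimizes the cost per pivot $(M+n^2)/n$. This leads to a matching upper bound, which is proved in Appendix~\ref{app:tight} and is not needed for the theorem.

\begin{proposition}[The constant $1/2$ is optimal]
\label{prop:tight}
For every $b\in[0.97,1.03]^{M-1}$ and every way of breaking ties in DSE, the warm starts of Theorem~\ref{thm:main} satisfy
\[
\frac{K_B}{K_A}\;\le\;\frac{M+2r}{2\sqrt{M-r}}\;=\;\frac{t^2}{2}+O(t).
\]
\end{proposition}

\section{Limitations and conclusion}

\textbf{Limitations.}
\begin{itemize}
\item \textbf{Cost model.} The results concern $K$ under DSE. For the relation between $K$ and the running time of a solver, see \citet{parker2026}.
\item \textbf{Arithmetic.} All comparisons are exact. Our right-hand side separates the scores by smaller margins than the original one, which remains the better choice for floating-point experiments.
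\item \textbf{Scope of the upper bound.} Proposition~\ref{prop:tight} fixes the two starts and the range of $b$. It does not limit the ratio on other instances.
\end{itemize}

\textbf{Conclusion.} On the chain LP, one telescoping sum describes every pivot and one sweep formula describes every path from evenly spaced gaps. The separation of \citet{parker2026} compares sweeps of length one with sweeps of the most economical length.

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:proxy}}
\label{app:proof}

Until Appendix~\ref{app:counts}, $b$ is any vector in $[0.97,1.03]^{M-1}$. We write $b(I)=\sum_{s\in I}b_s$, and $\mathbf 1_I$ for the indicator vector of $I$.

\subsection{One sum gives the whole tableau}
\label{app:tableau}

Fix a set $G$ of gaps, and let $B$ be the matrix of its basic columns. For $1\le j<M$, let $j^+$ be the first gap greater than $j$, or $M$ if there is none, and let $I_j=\{j,\dots,j^+-1\}$. Adding the constraints indexed by $I_j$ gives
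\begin{equation}
\label{eq:row}
u_j-u_{j^+}-\sum_{s\in I_j}v_s\;=\;b(I_j).
\end{equation}
The variable $u_{j^+}$ is nonbasic, and so is $v_s$ for $j<s<j^+$. The only basic variable in~(\ref{eq:row}) is therefore the $j$th one; that is, $\mathbf 1_{I_j}^\top B=\pm e_j^\top$. Hence $B$ is invertible, $\rho_j=\pm\mathbf 1_{I_j}$, and~(\ref{eq:row}) is row $j$ of the tableau up to sign.

\textbf{Feasibility and the optimum.} By~(\ref{eq:row}), the basic values are $v_j=-b(I_j)<0$ for $j\in G$ and $u_j=b(I_j)>0$ for $j\notin G$. For $j\notin G$, the same equation writes $u_j$ as a constant plus a sum of nonbasic variables, one of which is $v_j$. Substitute these expressions into $\sum_i u_i$. No term is negative, each nonbasic $v_j$ occurs, and each nonbasic $u_i$ was there already. All reduced costs are thus positive, so every $G$ is dual feasible. For $G=\emptyset$ all basic values are positive too, so this is the unique optimal basis $B^\star$ and it is nondegenerate.

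\textbf{Pivots.} The infeasible rows are the gaps, and gap $p$ has score $b(I_p)^2/|I_p|$. In row $p$ of~(\ref{eq:row}), $u_p$ is the only nonbasic variable whose increase raises $v_p$, so it is the only candidate in the ratio test. A pivot at $p$ therefore just deletes $p$ from $G$. The start $G$ takes exactly $|G|$ pivots and has overlap $1-|G|/(M-1)$, as in the theorem's table.

\textbf{Work of a pivot.} Let $p^-$ be the last gap before $p$, or $1$ if there is none. The support of $\rho_p$ is $I_p$. The vector $\tau$ has entries $\tau_i=\rho_i^\top\rho_p=\pm|I_i\cap I_p|$. Its support is also $I_p$, because $I_i$ begins at $i$ and, when $i<p$, ends before the gap $p$. Finally, $\alpha_i\ne0$ exactly when $u_p$ occurs in row $i$ of~(\ref{eq:row}). This means $i=p$ or $i^+=p$, or equivalently $p^-\le i\le p$. The work of the pivot is therefore
\begin{equation}
\label{eq:pivot}
(p-p^-+1)+2\,|I_p| .
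\end{equation}

\textbf{Fill and nonzeros.} The columns of $v_j$, of $u_1$ and of $u_j$ for $1<j<M$ are $-e_j$, $e_1$ and $e_j-e_{j-1}$. Thus $B$ is upper triangular and is its own LU factorization, without fill.\footnote{Bases not of this form never occur on the paths, but they are triangular too after reordering. A nonsingular square submatrix of the constraint matrix has a column with a single nonzero, since otherwise its rows would sum to zero. Move that entry to the top left corner and repeat on the remaining submatrix.} If $1\notin G$, then $B$ has $2M-3-|G|$ nonzeros. Both warm starts have $r$ gaps, none of them at $1$, and each pivot removes one. Their nonzero counts therefore agree throughout.

\subsection{Evenly spaced gaps close in sweeps}
\label{app:sweep}

For $d$ dividing $M-h$, let $G(h,d)=\{h,h+d,\dots,M-d\}$, with $G(M,d)=\emptyset$. The three starts are $G(1,1)$, $G(M-r,1)$ and $G(M-2r,2)$. Every gap $j$ of $G(h,d)$ has $|I_j|=d$.

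Suppose that at $G(h,d)$ DSE selects the $n$th gap from the left, $p=h+(n-1)d$. We claim that it then selects $p-d,\,p-2d,\dots,h$, each without a tie. Indeed, suppose that $p,p-d,\dots,p-(k-1)d$ have been deleted, where $1\le k<n$. The interval of gap $p-kd$ now has length $(k+1)d\ge2d$, while the interval of every other gap still has length $d$. The score of an interval $I$ lies between $0.97^2|I|$ and $1.03^2|I|$, and $2\cdot0.97^2>1.03^2$. So $p-kd$ wins strictly, and the claim follows by induction.

This sweep of $n$ pivots ends at $G(h+nd,d)$, where the argument applies again. Its $k$th pivot has an interval of length $kd$. The first term of~(\ref{eq:pivot}) equals $h$ for its last pivot and $d+1$ for the others. The work of the sweep is therefore
\begin{equation}
\label{eq:sweep}
h+(n-1)(d+1)+dn(n+1).
\end{equation}

\subsection{The right-hand side and the three totals}
\label{app:counts}

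It remains to fix the first pivot of each sweep. Let $q=t^2$, so that $M=q^2$, and call $q-1,2q-1,\dots,M-1$ the \emph{seeds}. They are odd because $t$ is even. Set
\begin{equation}
\label{eq:rhs}
b_j=1+\frac{z_j}{M^3},\qquad
z_j=\begin{cases}M-j&\text{if $j$ is a seed},\\ -jM&\text{if $j$ is even},\\ 0&\text{otherwise}.\end{cases}
\end{equation}
Then $|b_j-1|<1/M<0.03$, and $b$ has two properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{The maximum of $b_h,\dots,b_{M-1}$ is attained only at the first seed $\ge h$.} This holds because $z$ is positive exactly at the seeds and strictly decreases along them.
\item \emph{The sum $b_j+b_{j+1}$ strictly decreases over even $j$.} This holds because $z_j+z_{j+1}$ lies in $[-jM,\,-jM+M)$ for even $j$.
\end{enumerate}

\textbf{Cold and warm A.} At $G(h,1)$ the scores are $b_j^2$. By~(i), each sweep begins, without a tie, at the first remaining seed, so it closes the gaps of one block $[kq,(k+1)q)$. It has $(h,n)=(kq,q)$, or $(h,n)=(1,q-1)$ when $k=0$. In both cases~(\ref{eq:sweep}) equals $M+kq+O(q)$. The cold start runs through $0\le k<q$. Since $M-r=(q-t)q$, warm A runs through the last $t$ of these blocks, where $kq=M-O(r)$. Hence
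\[
K_{\mathrm{cold}}=qM+q\binom q2+O(q^2)=\tfrac32t^6+O(t^4),\qquad
K_A=t\bigl(2M+O(r)\bigr)=2t^5+O(t^4).
\]

\textbf{Warm B.} At $G(h,2)$ the gaps are even and the scores are $(b_j+b_{j+1})^2/2$. By~(ii), the first gap wins without a tie. Every sweep thus has $n=1$, and~(\ref{eq:sweep}) equals $h+4$. Hence
\[
K_B=\sum_{i=1}^{r}(M-2i+4)=r(M-r+3)=t^7+O(t^6).
\]
Dividing gives $K_B/K_A\sim t^2/2$ and $K_B/K_{\mathrm{cold}}\sim2t/3$, which proves Theorem~\ref{thm:main}.

\textbf{The corollary.} The start of Corollary~\ref{cor:proxy} is the basis that warm B reaches after one pivot. It has $r-1$ gaps, against $r$ for warm A, and its work is $K_B-(M-2r+4)\sim t^7$. \qed

\medskip
\textbf{The original right-hand side.} The proof used only (i), (ii) and the range of $b$, so it also covers the vector chosen by \citet{parker2026}. With $\varepsilon=1/100$, that vector has $b_j=1+\varepsilon(3-j/M)$ at the seeds, $b_j=1$ at the other odd indices, and $b_j+b_{j+1}=2+\varepsilon(1-j/M)$ for even $j$. All its entries are within $3\varepsilon$ of $1$, and the last equation gives~(ii). The seed entries decrease and exceed $1+2\varepsilon$, while all other entries are at most $1+\varepsilon$, which gives~(i).

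\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

By Appendix~\ref{app:sweep}, however ties are broken, the path from warm A consists of sweeps with $d=1$ and $h\ge M-r$ whose lengths $n$ sum to $r$. By~(\ref{eq:sweep}), each costs at least $h+n^2\ge2n\sqrt h$. Therefore $K_A\ge2r\sqrt{M-r}$.

By~(\ref{eq:pivot}), a pivot at $p$ costs at most $p+2(M-p)=2M-p$. The $r$ gaps of warm B all satisfy $p\ge M-2r$, so $K_B\le r(M+2r)$. The proposition follows by dividing the two bounds. \qed

\end{document}
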